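\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{^\star}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\half}{\tfrac12}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{The price of asynchrony in stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous stochastic gradient methods are known to attain the Cram\'er--Rao constant when delays are short. We determine the optimal constant when they are long. Suppose that $N_j$ of the $n$ gradients are followed by a chain of $j$ further dependent gradient evaluations, and let $e_j$ be the average error left by $j$ optimally tuned gradient steps on the local quadratic model. In high dimension the optimal excess risk is asymptotic to $\sum_j (e_j-e_{j+1})/N_j$. The lower bound holds for all randomized procedures, and one procedure attains it on smooth strongly convex problems without knowing the Hessian or the noise covariance. For linear problems we prove a finite-sample version for every delay pattern. We also find how much delay is free in every dimension $d$. With a Lipschitz Hessian, the threshold for the $k$th gradient is $k+k^2/d$, up to logarithmic factors in the second term.
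\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eqn:problem}
  \mathop{\rm minimize}_{x\in\R^d}~ f(x) := \E_P[F(x;W)],
\end{equation}
where $f$ is smooth and strongly convex and we may evaluate $n$ stochastic gradients, each on a fresh sample. Let $x\opt$ be the minimizer, $H=\nabla^2f(x\opt)$, and $\Sigma$ the covariance of $\nabla F(x\opt;W)$. Without computational constraints, the best asymptotic excess risk is $\tr(H^{-1}\Sigma)/(2n)$ \cite{PJ,DR}. We call a procedure with this risk \emph{efficient}.

Duchi, Chaturapruek and R\'e \cite{DCR} proved that averaged stochastic gradient iterates keep their optimal limit law under asynchronous execution, provided the delays have enough moments. Their theorem raises two questions. How long can the delays be before every method loses efficiency? What replaces $\tr(H^{-1}\Sigma)/(2n)$ beyond that point?

As in \cite{DCR}, we index gradients by a shared counter, and gradient $k$ takes $M_k\ge1$ ticks of the counter to become available. We write $i\to k$, and say that $i$ is \emph{visible} to $k$, if $i+M_i\le k$. This relation is transitive. A \emph{procedure} operates as follows.
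\begin{enumerate}[(i)]
\item The query $x_k$ is any measurable function of a random seed and the gradients $g_i$ with $i\to k$.
\item A processor draws an independent $W_k\sim P$ and computes $g_k=\nabla F(x_k;W_k)$.
\item The output $\wh x_n$ is any measurable function of the seed and $g_1,\dots,g_n$.
\end{enumerate}
The delays are deterministic and known to the procedure, and they may depend on $n$. A procedure designed for given delays also runs under any shorter ones, even if these depend on the data or involve partial writes, because it can ignore whatever arrives early.

\subsection{Main results and outline}

The \emph{height} $h_k$ of index $k$ is the largest $j$ for which there is a chain $k\to k_1\to\dots\to k_j$ in $\{1,\dots,n\}$. We summarize the execution and the problem by one sequence each:
\begin{equation}\label{eqn:sequences}
  N_j := \#\{k: h_k\ge j\},
  \qquad
  e_j := \min_{\deg\pi\le j,\ \pi(0)=1}\ \half\tr\big(H^{-1}\pi(H)^2\Sigma\big),
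\end{equation}
where $\pi$ ranges over real polynomials. Thus $N_0=n$ and $e_0=\half\tr(H^{-1}\Sigma)$. The number $e_j$ is the least expected error after $j$ noiseless gradient steps on $\half x^\top Hx$, started from $\normal(0,H^{-1}\Sigma H^{-1})$.

Our main result, Theorem~\ref{thm:convex}, says that when the effective dimension is large compared with $n$, the optimal excess risk is asymptotically
\begin{equation}\label{eqn:formula}
  \sum_{j\ge0}\frac{e_j-e_{j+1}}{N_j}.
\end{equation}
The numerators sum to the Cram\'er--Rao constant $e_0$. To contribute to the $j$th piece of this constant, a sample must be multiplied $j$ times by the Hessian, and only $N_j$ samples arrive in time for that. If $M_k\approx ck$, the formula gives the exact loss of efficiency for each $(H,\Sigma)$. The $1/n$ rate holds uniformly over problems of condition number $\kappa$ if and only if $c<4\sqrt\kappa/(\sqrt\kappa-1)^2$. Theorem~\ref{thm:linear} gives a finite-sample form of \eqref{eqn:formula} for every delay pattern and every linear problem, symmetric or not.

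In lower dimension a procedure can use stale queries to learn the Hessian. Theorem~\ref{thm:dimension} determines how far this helps. If the Hessian is H\"older continuous at $x\opt$ with exponent $\gamma$, the longest delays compatible with efficiency have order
\begin{equation}\label{eqn:threshold}
  k+k^{1+\gamma}/d^\gamma,
\end{equation}
up to logarithmic factors in the second term, for all $d$ and $n$.

We state the results in Section~\ref{sec:main} and prove them in Section~\ref{sec:proofs}. The appendix contains three technical lemmas.

\subsection{Related work}

Bertsekas and Tsitsiklis \cite{BT} developed the theory of asynchronous iterations, and the methods of \cite{AD,NRRW} brought it to large-scale learning. The closest predecessor of this paper is \cite{DCR}, which considers optimality including the constant. Its moment assumptions imply that eventually $M_k\le k^{\varrho}$ for some $\varrho<1/2$. Later work gives rates, up to constant factors, for fixed delays \cite{ASS}, arbitrary delays \cite{MBEW,KSJ,AGK}, and processors of unequal speeds \cite{TR}. Zhou et al.\ \cite{Zhou} prove convergence under polynomially growing delays, and Wu et al.\ \cite{Wu} obtain rates for incremental and coordinate methods under growing delays.

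Our model is an instance of the graph oracle model of Woodworth et al.\ \cite{WWSMS}. Their lower bounds use only the size and depth of the graph and hold up to constant factors. Formula \eqref{eqn:formula} shows that the exact risk depends on the whole distribution of heights. In fixed dimension, limited adaptivity has been studied for two-stage root finding \cite{TBM} and batched convex optimization \cite{DRY}. Jiang and Pananjady \cite{JP} give finite-sample instance-dependent bounds without delays. To our knowledge, neither \eqref{eqn:formula} nor \eqref{eqn:threshold} has appeared before.

Several of our tools are known. The optimality of Krylov methods for noiseless quadratics goes back to Nemirovski and Yudin \cite{NY}. We use the reduction of randomized algorithms to Krylov methods by rotational invariance; see \cite{Chewi,DEM}. The numbers $e_j$ are average-case errors in the sense of Pedregosa and Scieur \cite{PS}. Shen and Li \cite{SL} use concentration of a Gaussian Gram matrix, as we do, to find exact minimax values for averaging and batching rules on quadratics. They fix the gradient iteration and its stepsizes and have no delays. Our procedures are one-step estimators \cite[Section 5.7]{vdV} built from Chebyshev stepsizes \cite{Young}, median selection \cite{NY,HS}, and spherical smoothing \cite{NY,FKM}.

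\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{x}_Q^2=x^\top Qx$, and $\norm{X}_{L^2}^2=\E\norm X^2$. We set $\Lambda=\log n$. The letter $C$ denotes constants that depend only on the constants in our assumptions, and $C_J$ may also depend on $J$. These constants and all $o(\cdot)$ terms are uniform in the problem and its dimension. An event is \emph{overwhelming} if its complement has probability at most $e^{-\Lambda^2/10}$ for large $n$.

\section{Main results}\label{sec:main}

Fix $0<\mu<L$, $\gamma\in(0,1]$ and $C_0>0$, and put
\[
  \kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
  c\opt=\rho^{-2}-1=\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}.
\]
The rescaled Chebyshev polynomial $\pi_j$ has degree $j$ and all its roots in $[\mu,L]$. It satisfies $\pi_j(0)=1$ and $|\pi_j|\le2\rho^j$ on $[\mu,L]$ \cite{Young}. In particular, $e_j\le4\rho^{2j}e_0$ whenever $\mu I\preceq H\preceq LI$.

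\begin{assumption}\label{ass:problem}
The function $f$ is twice continuously differentiable and $\norm{x\opt}\le C_0$. For all $x$,
\[
  \mu I\preceq\nabla^2f(x)\preceq LI,\qquad \norm{\nabla^2f(x)-H}\le C_0\norm{x-x\opt}^\gamma .
\]
The noise $\xi(x)=\nabla F(x;W)-\nabla f(x)$ has mean zero and satisfies
\[
  \E\norm{\xi(x\opt)}^4\le C_0^4,\qquad \E\norm{\xi(x)-\xi(x\opt)}^2\le C_0^2\norm{x-x\opt}^2.
\]
\end{assumption}

Let $\mc P_d$ be the class of such problems on $\R^d$, and let $\mc P=\bigcup_d\mc P_d$. Let $\mc P(H,\Sigma)$ consist of the problems in $\mc P$ whose Hessian and noise covariance at the optimum are $(UHU^\top,U\Sigma U^\top)$ for some orthogonal $U$. All of these have the same sequence $e_j$.

When $f$ is not quadratic, an accurate Hessian--vector product takes more than one gradient, so we need heights defined through blocks. For an integer $B\ge1$, let $V_0^B=\{1,\dots,n\}$. Let $T_j^B$ consist of the $B$ largest elements of $V_j^B$, and let
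\[
  V_{j+1}^B=\{i: i\to k\text{ for all }k\in T_j^B\},
\]
which we take to be empty if $|V_j^B|<B$. These sets decrease in $j$, and $|V_j^1|=N_j$.

\begin{assumption}\label{ass:delay}
(i) Either $M_k\le\Lambda+ck$ for all $k\le n$ and a fixed $c\in(0,c\opt)$, or $\max_kM_k=o(n/\Lambda)$.
(ii) For each $j$ there is a number $\theta_j$ such that $|V_j^B|/n\to\theta_j$ for every fixed $B$.
\end{assumption}

Part (ii) says that $N_j/n\to\theta_j$ and that this limit does not hinge on boundedly many gradients. In the second case of part (i), we fix any $c\in(0,c\opt)$. In both cases $M_k\le ck+o(n)$, so by induction
\begin{equation}\label{eqn:theta}
  V_j^B\text{ contains all indices up to }n(1+c)^{-j}-o(n),
  \qquad \theta_j\ge(1+c)^{-j}.
\end{equation}
Every fixed sequence with $M_k=o(k)$ satisfies Assumption~\ref{ass:delay} with all $\theta_j=1$.

\subsection{Asynchronous convex optimization}

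Define
\[
  \risk(H,\Sigma)=\sum_{j\ge0}\frac{e_j-e_{j+1}}{\theta_j}.
\]
Since $(1+c)\rho^2<1$, the series converges uniformly on $\mc P$. For a matrix $Q\succ0$ and $J\ge1$, define the \emph{effective dimension}
\begin{equation}\label{eqn:effdim}
  d_J=\inf\Big\{\frac{\norm\Phi_F^2}{\norm\Phi^2}:\ \Phi=Q^{1/2}H^{-1}\pi(H)\Sigma^{1/2}\ne0,\ \deg\pi\le J\Big\}.
\end{equation}
We take $Q=H$ unless stated otherwise. For example, $d_J$ has order $d$ for each $J$ if $\Sigma$ has bounded condition number and the spectral distribution of $H$ converges to a law with infinite support.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass:delay} hold.
\begin{enumerate}[(a)]
\item There are procedures, using only the delays and the constants in Assumption~\ref{ass:problem}, such that
\[
  \limsup_{n\to\infty}\ \sup_{\mc P}\Big\{n\,\E[f(\wh x_n)-f(x\opt)]-\risk(H,\Sigma)\Big\}\le0 .
\]
\item Let $(H_n,\Sigma_n)$ be any pairs with $\mu I\preceq H_n\preceq LI$, $0<\tr\Sigma_n\le C_0^2/2$, and $d_J/n\to\infty$ for each $J$. All procedures, including those that know $(H_n,\Sigma_n)$, satisfy
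\[
  \liminf_{n\to\infty}\Big\{\sup_{\mc P(H_n,\Sigma_n)}n\,\E[f(\wh x_n)-f(x\opt)]-\risk(H_n,\Sigma_n)\Big\}\ge0 .
\]
\end{enumerate}
\end{theorem}

Thus $\risk$ plays the role of the local asymptotic minimax constant under delays. It bounds the risk separately for each high-dimensional geometry, and one procedure attains it for all geometries at once. The next corollary, proved in Section~\ref{sec:proof-convex}, shows that the two growth conditions in Assumption~\ref{ass:delay}(i) are essentially necessary.

\begin{corollary}\label{cor:phase}
Let $\mathfrak M_n$ be the minimax excess risk over $\mc P$.
\begin{enumerate}[(a)]
\item Let $M_k=\lceil ck\rceil$ with $c>0$. If $c<c\opt$, then
\[
  \risk=e_0+c\sum_{j\ge1}(1+c)^{j-1}e_j
  \quad\text{and}\quad
  1+\frac{c}{c\opt-c}\le\sup_{\mc P,\ \Sigma\neq0}\frac{\risk}{e_0}\le1+\frac{4c}{c\opt-c}.
\]
If $c\ge c\opt$, then $n\mathfrak M_n\to\infty$.
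\item Let $M_k=m$ for all $k$, as with $m$ processors working in turn. If $m\Lambda/n\to0$, some procedure is efficient uniformly on $\mc P$. If $\liminf m\Lambda/n>\log(1+c\opt)$, then $n\mathfrak M_n\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Examples}\label{sec:examples}

We compute the sequence $e_j$ for one family of problems and the sequence $\theta_j$ for one family of executions.

\paragraph{A tridiagonal Hessian}
Let $G_q$ be the $q\times q$ matrix with $1$ on the diagonal, $-\rho$ just below it, and zeros elsewhere. Let $u_1$ be the first basis vector, $\lambda_0=(\sqrt L+\sqrt\mu)^2/4$, and $\sigma^2=C_0^2/2$. Take
\begin{equation}\label{eqn:tridiagonal}
  H=\lambda_0\,G_qG_q^\top\otimes I_{n^2},\qquad \Sigma=\sigma^2n^{-2}\,u_1u_1^\top\otimes I_{n^2}.
\end{equation}
Then $d_J\ge n^2$, and $\mu I\preceq H\preceq LI$ because $\norm{G_q-I}\le\rho$. For $j\le q$, the vectors $(G_qG_q^\top)^iu_1$ with $i<j$ span the first $j$ coordinates, and the leading $j\times j$ block of $G_qG_q^\top$ is $G_jG_j^\top$. Hence
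\[
  e_j=\frac{\sigma^2}{2\lambda_0}\big(\norm{G_q^{-1}u_1}^2-\norm{G_j^{-1}u_1}^2\big)
  =\frac{\sigma^2}{2\lambda_0}\sum_{i=j}^{q-1}\rho^{2i}.
\]
Under delays $\lceil ck\rceil$ with $c<c\opt$, the efficiency $e_0/\risk$ tends to $1-c/c\opt$ as $q\to\infty$.

\paragraph{A single stall}
Suppose the first $\theta n$ gradients are computed serially, where $\rho^2<\theta<1$, and none of the others is visible to any query. Then $\theta_j=\theta$ for $j\ge1$, and $\risk=e_0+(1/\theta-1)e_1$. Suppose instead that the stall ends $\ell_n$ steps before the horizon and the last $\ell_n$ steps are serial, where $\ell_n\to\infty$ arbitrarily slowly. Then all $\theta_j=1$ and the stall costs nothing. To first order, the two executions have the same size, depth, maximum delay and average delay.

\subsection{Extension to finite samples and linear variational problems}

The lower bound in Theorem~\ref{thm:convex} comes from a result that needs no assumption on the delays and no symmetry of $H$. Let $H$ be invertible, $\Sigma\succeq0$ nonzero, $Q\succ0$, and $\nu>0$. Draw a Haar-distributed orthogonal matrix $U$ and, independently, $b\sim\normal(0,\Sigma/\nu)$ and $\xi_k\sim\normal(0,\Sigma)$. The responses and the loss are
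\begin{equation}\label{eqn:linear-model}
  g_k=U(HU^\top x_k-b+\xi_k),\qquad \mc L=\half\norm{U^\top\wh x_n-H^{-1}b}_Q^2 .
\end{equation}
The parameter $\nu$ is the number of samples that the initial point $0$ is worth. Define
\[
  e_j=\min_{\deg p<j}\half\norm{Q^{1/2}(H^{-1}-p(H))\Sigma^{1/2}}_F^2,
\]
with $p=0$ when $j=0$. This agrees with \eqref{eqn:sequences} when $Q=H\succ0$. Let $D=1+\max_kh_k$, and set
\[
  R^J=\sum_{j<J}\frac{e_j-e_{j+1}}{\nu+N_j}+\frac{e_J}{\nu+N_J},
  \qquad\text{so that}\qquad
  R^D=\sum_{j\ge0}\frac{e_j-e_{j+1}}{\nu+N_j}.
\]

\begin{theorem}\label{thm:linear}
In model \eqref{eqn:linear-model}, the following hold for every $n$ and all delays.
\begin{enumerate}[(a)]
\item For every $\epsilon>0$ there are scalars $\alpha_{ki}$ and $\alpha_i$ such that the procedure $x_k=-\sum_{i\to k}\alpha_{ki}g_i$, $\wh x_n=-\sum_i\alpha_ig_i$ has $\E\mc L\le R^D+\epsilon$.
\item For every procedure and every $1\le J\le D$,
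\[
  \E\,(R^J-\mc L)_+\le\Theta_JR^J,\qquad\text{where}\quad \Theta_J=\frac{3J^2}{\sqrt{d_J}}+\frac{36J^3n}{d_J}.
\]
\end{enumerate}
\end{theorem}

The optimal risk therefore lies between $(1-\Theta_D)R^D$ and $R^D$. For a long serial execution $R^D\approx e_0/n$, the Cram\'er--Rao bound. For $D$ very large batches $R^D\approx e_D/\nu$, the error of the best Krylov method.

The proof uses only that $\to$ is a strict partial order. Suppose, for instance, that $m$ processors compute $T$ gradients each. Then $N_j=m(T-j)_+$ whether they synchronize after every round, work in turn without locks, or communicate only at the end. So on high-dimensional linear problems, synchronization does not improve even the constant.

\subsection{The role of dimension}

We now let $d=d(n)$ be arbitrary and ask which delays permit efficiency.

\begin{theorem}\label{thm:dimension}
Define
\[
  \Xi_n=\inf_{\rm procedures}\ \sup_{\mc P_d}\Big\{n\,\E[f(\wh x_n)-f(x\opt)]-\half\tr(H^{-1}\Sigma)\Big\}.
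\]
\begin{enumerate}[(a)]
\item If $M_k\le\Lambda+\epsilon_nk+\Lambda^{-11}k^{1+\gamma}/d^\gamma$ for all $k\le n$, where $\epsilon_n\to0$, then $\limsup_n\Xi_n\le0$.
\item If $M_k\ge\epsilon\,(k+k^{1+\gamma}/d^\gamma)$ for all $k\le n$, where $\epsilon>0$ is fixed, then $\liminf_n\Xi_n>0$.
\end{enumerate}
\end{theorem}

In fixed dimension with a Lipschitz Hessian, delays of nearly $k^2$ are therefore free. The proof of part (b) shows that an efficient procedure with stale queries must implicitly estimate the whole inverse Hessian, and that curvature which varies in space limits how well this can be done.

\section{Proofs}\label{sec:proofs}

We prove the three theorems in order. Two observations serve both upper bounds on $\mc P$. First, our procedures replace their output by $0$ if its norm exceeds $n$. For large $n$ this can only decrease $f$, and it bounds the loss by $Cn^2$. The complement of an overwhelming event then contributes $o(1/n)$ to the risk. Second, $(f-f(x\opt))^{1/2}$ is $\sqrt{L/2}$-Lipschitz. So if $\wh x-x\opt=Z+Y$, a Taylor expansion at $x\opt$ gives
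\begin{equation}\label{eqn:to-risk}
  \big(\E[f(\wh x)-f(x\opt)]\big)^{1/2}\le\big(\half\E\norm Z_H^2+C\,\E\norm Z^{2+\gamma}\big)^{1/2}+C\norm Y_{L^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:convex} and Corollary~\ref{cor:phase}}\label{sec:proof-convex}

\paragraph{Lower bounds}
Let $\mu I\preceq H\preceq LI$, $Q=H$, and $\tr\Sigma\le C_0^2/2$. Model \eqref{eqn:linear-model} is then a quadratic problem with excess loss $\mc L$. It belongs to $\mc P(H,\Sigma)$ unless $\norm{H^{-1}b}>C_0$, which has probability at most $1/(\mu^2\nu)$. By Theorem~\ref{thm:linear}(b), every procedure satisfies
\begin{equation}\label{eqn:minimax}
  \sup_{\mc P(H,\Sigma)}\E[f(\wh x_n)-f(x\opt)]\ge\Big(1-\Theta_J-\frac1{\mu^2\nu}\Big)R^J .
\end{equation}
Take $\nu=\Lambda$. For fixed $J$ we have $nR^J\ge\sum_{j<J}(e_j-e_{j+1})/\theta_j-o(1)$. Uniform convergence of the series proves Theorem~\ref{thm:convex}(b).

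In Corollary~\ref{cor:phase}(a), $|V_j^B|/n\to(1+c)^{-j}$. For $c<c\opt$, the formula is summation by parts, and the two bounds follow from example \eqref{eqn:tridiagonal} and $e_j\le4\rho^{2j}e_0$. For $c\ge c\opt$, apply \eqref{eqn:minimax} to \eqref{eqn:tridiagonal} with $J=q$. This gives $\liminf n\mathfrak M_n\ge q\sigma^2/(2\lambda_0)$ for every $q$.

The first claim of Corollary~\ref{cor:phase}(b) is Theorem~\ref{thm:convex}(a) with all $\theta_j=1$. In the second, $D=\lceil n/m\rceil=O(\Lambda)$ and $\rho^{2D}\ge n^{\eta-1}$ for some $\eta>0$ and all large $n$. Take $J=D$ and $q=D+1$. Then $\Theta_J\to0$ and $nR^D\ge ne_D/\Lambda\to\infty$.

\paragraph{Ingredients of the procedure}
It remains to prove Theorem~\ref{thm:convex}(a). Fix $a\in(1+c,\rho^{-2})$ and integers $J\ge2$ and $B\ge1$, and put $\delta=a^{-J}/J$. We let $n\to\infty$, then $B\to\infty$, and then $J\to\infty$.

Given a base point $x$ with $\norm{x-x\opt}\le2/\Lambda$ and a vector $v\neq0$, let $\wh H[v]$ be $\norm v/r$ times the mean of $B$ fresh gradients at $x+rv/\norm v$, where $r=B^{-1/4}$. Set $\wh H[0]=0$. By Assumption~\ref{ass:problem}, conditionally on $x$ and $v$ and for large $n$,
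\begin{equation}\label{eqn:product}
  \norm{\wh H[v]-Hv}_{L^2}\le C\Big(r^\gamma+\frac1{r\Lambda}+\frac1{r\sqrt B}\Big)\norm v\le CB^{-\gamma/4}\norm v .
\end{equation}

Let $\mc E(p)=\half\tr\big(H(H^{-1}-p(H))^2\Sigma\big)$, so that $e_j=\min_{\deg p<j}\mc E(p)$. The first $\delta n$ gradients locate $x\opt$ and learn nearly optimal polynomials. We prove the following in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
For large $n$, using only gradients that have index at most $\delta n$ and are visible to all $k>\delta n$, one can compute a point $x_0$ and polynomials $\wh p_1,\dots,\wh p_J$ as follows. Each $\wh p_j$ has degree less than $j$ and coefficients bounded by $C_J$. Conditionally on an overwhelming event determined by these gradients,
\[
  \norm{x_0-x\opt}\le\frac2\Lambda,\qquad \E\norm{x_0-x\opt}^2\le\frac C{\delta n},\qquad \E\,\mc E(\wh p_j)\le e_j+C_JB^{-\gamma/4}.
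\]
\end{lemma}

We condition on this event and write $\Delta_0=x_0-x\opt$. Set $\wh p_0=0$, and define $\wh p_{J+1}$ by $1-\lambda\wh p_{J+1}(\lambda)=\pi_{J+1}(\lambda)$.

\paragraph{The procedure}
Reserve the blocks $T_0^B,\dots,T_{J-1}^B$, which lie beyond $\delta n$ by \eqref{eqn:theta}. Every other index $k>\delta n$ queries $x_0$. For $j\le J$, let $V_j'$ be the set of these indices that belong to $V_j^B$, let $N_j'=|V_j'|$, and let $\bar g_j$ be the mean gradient over $V_j'$. By \eqref{eqn:theta},
\begin{equation}\label{eqn:counts}
  N_j'/n\to\theta_j-\delta\ge(1-1/J)\theta_j .
\end{equation}
The ideal output is
\[
  \widetilde x=x_0-\sum_{j=0}^J(\wh p_{j+1}-\wh p_j)(H)\,\bar g_j=x_0-\sum_{i=0}^JH^iu_i .
\]
Since $\deg(\wh p_{j+1}-\wh p_j)\le j$, the vector $u_i$ is a known linear combination of $\bar g_i,\dots,\bar g_J$.

We evaluate the last sum by Horner's rule. Put $s_J=u_J$ and $s_i=u_i+\wh H[s_{i+1}]$, where block $T_i^B$ computes the product with base point $x_0$. This is admissible: $s_{i+1}$ depends only on the gradients used in Lemma~\ref{lem:pilot} and those in $V_{i+1}^B$, and all of them are visible to $T_i^B$. The output is $\wh x_n=x_0-s_0$.

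\paragraph{Its risk}
Let $\bar\xi_j$ be the mean of $\nabla F(x\opt;W_k)$ over $V_j'$. Assumption~\ref{ass:problem} gives
\[
  \norm{\bar g_j-H\Delta_0-\bar\xi_j}_{L^2}\le C\big(\Lambda^{-\gamma}+(N_j')^{-1/2}\big)\norm{\Delta_0}_{L^2}=o(n^{-1/2}).
\]
In particular $\norm{u_i}_{L^2}\le C_Jn^{-1/2}$, and $J$ applications of \eqref{eqn:product} give $\norm{\wh x_n-\widetilde x}_{L^2}\le C_JB^{-\gamma/4}n^{-1/2}$.

Put $w_0=\bar\xi_0$ and $w_j=\bar\xi_j-\bar\xi_{j-1}$. Summing by parts, we have, up to an error $o(n^{-1/2})$ in $L^2$,
\[
  \widetilde x-x\opt=\underbrace{-\sum_{j=0}^J\big(H^{-1}-\wh p_j(H)\big)w_j}_{=:Z}\ +\ \pi_{J+1}(H)\big(\Delta_0+H^{-1}\bar\xi_J\big).
\]
The last term has $L^2$ norm at most $C\rho^J(\delta n)^{-1/2}=C\big(J(a\rho^2)^J/n\big)^{1/2}$.

Because the sets $V_j'$ are nested, the $w_j$ are uncorrelated, with covariances $(1/N_j'-1/N_{j-1}')\Sigma$, where $1/N'_{-1}=0$. They are independent of the polynomials. Hence
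\[
  \half\E\norm Z_H^2=\sum_{j=0}^J\Big(\frac1{N_j'}-\frac1{N_{j-1}'}\Big)\E\,\mc E(\wh p_j)
  \le\sum_{j<J}\frac{e_j-e_{j+1}}{N_j'}+\frac{e_J}{N_J'}+\frac{C_JB^{-\gamma/4}}n .
\]
The fourth moment assumption gives $\E\norm Z^4\le C_J/n^2$. As $\risk$ is bounded on $\mc P$, inequalities \eqref{eqn:to-risk} and \eqref{eqn:counts} yield
\[
  \big(n\,\E[f(\wh x_n)-f(x\opt)]\big)^{1/2}\le\risk^{1/2}+\frac CJ+C\big(J(a\rho^2)^J\big)^{1/2}+C_JB^{-\gamma/8}+o(1),
\]
uniformly on $\mc P$. Since $a\rho^2<1$, a diagonal choice of $J=J_n$ and $B=B_n$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Both parts use one decomposition of $b$. Let $y_k=b-\xi_k$, and let $\bar y_h$ be the mean of the $y_k$ with $h_k=h$. The deviations $y_k-\bar y_{h_k}$ are jointly independent of $b$ and the $\bar y_h$. Let $\mc F_j$ be generated by all the deviations and by $\{y_k:h_k\ge j\}$. Then, for $0\le j\le D$,
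\[
  m_j:=\E[b\mid\mc F_j]=\frac1{\nu+N_j}\sum_{h_k\ge j}y_k,
\]
and $b-m_j\sim\normal(0,\Sigma/(\nu+N_j))$. Put $w_0=b-m_0$ and $w_j=m_{j-1}-m_j$. These are jointly Gaussian martingale differences. So $w_0,\dots,w_J$ are independent of each other and of $\mc F_J$, and
\[
  b=m_J+\sum_{j=0}^Jw_j,\qquad w_j\sim\normal(0,v_j\Sigma),\qquad v_j=\frac1{\nu+N_j}-\frac1{\nu+N_{j-1}},
\]
where $N_{-1}=\infty$. Summation by parts gives $R^J=\sum_{j\le J}v_je_j$. Let $p_j$ attain the minimum that defines $e_j$.

\paragraph{Part (a)}
The procedures in question commute with rotations, so we may take $U=I$. Since $m_D=0$, the vector $\sum_{j=1}^Dp_j(H)w_j$ has expected loss $\sum_jv_je_j=R^D$. For $j\ge1$, the vector $w_j$ involves only those $y_k$ with $h_k\ge j-1$, with coefficients that depend only on $h_k$. Hence
\[
  \sum_{j=1}^Dp_j(H)w_j=\sum_kP_{h_k}(H)y_k
\]
for polynomials $P_h$ of degree at most $h$. Perturb each $P_h$ to have degree exactly $h$, at a cost of at most $\epsilon$ in expected loss.

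Fix an index $i$ of height $h$. A longest chain from $i$ contains indices $k_{h-1},\dots,k_0$ of heights $h-1,\dots,0$, and $i$ is visible to each of them. The polynomials $1,\lambda P_0,\dots,\lambda P_{h-1}$ form a basis for those of degree at most $h$. So there are scalars with
\[
  P_h(\lambda)+\lambda\sum_{l<h}\alpha_{k_li}P_l(\lambda)=\alpha_i .
\]
Set all other $\alpha_{ki}$ to zero. The resulting procedure has $y_k=-g_k-H\sum_i\alpha_{ki}g_i$. Therefore
\[
  \sum_kP_{h_k}(H)y_k=-\sum_i\Big[P_{h_i}(H)+H\sum_k\alpha_{ki}P_{h_k}(H)\Big]g_i=-\sum_i\alpha_ig_i=\wh x_n .
\]

\paragraph{Part (b): confining the output}
The execution uses $U$ only through the products $U^\top x_k$ and $U(HU^\top x_k-y_k)$. The loss requires one more product, $U^\top\wh x_n$. We generate $U$ lazily, as in \cite{Chewi}.

At any moment, let $\mc K$ be the span of the vectors $U^\top x$ and $u$ over all products $U^\top x$ and $Uu$ evaluated so far. By induction and the invariance of Haar measure, given the past, $U$ is known on $\mc K$ and is a uniformly distributed isometry from $\mc K^\perp$ to $(U\mc K)^\perp$. The next product $U^\top x$ is thus a known element of $\mc K$ plus a known multiple of a uniform unit vector in $\mc K^\perp$. We generate that vector by projecting and normalizing a fresh standard Gaussian vector. Products $Uu$ are generated in the same way.

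Draw all these auxiliary Gaussian vectors in advance, independently of $b$, the noise and the seed. Let $\mc Z$ be the span of the $n+1$ of them assigned to products with $U^\top$. Each such product lies in $\mc K+\mc Z$.

If $i\to k$, then $h_i>h_k$. We may therefore process the heights in decreasing order, evaluating at each height all the $U^\top x_k$ and then all the $g_k$. Let $\mc K_h$ be the value of $\mc K$ after height $h$, with $\mc K_D=\{0\}$. Then
\begin{equation}\label{eqn:span}
  \mc K_h\subset(\mc K_{h+1}+\mc Z)+H(\mc K_{h+1}+\mc Z)+\spn\{y_k:h_k=h\},\qquad U^\top\wh x_n\in\mc K_0+\mc Z .
\end{equation}
Let $\mc S_0$ be spanned by $\mc K_J$, $\mc Z$, $m_J$ and the deviations, and let $\mc S=\sum_{i=-1}^JH^i\mc S_0$. Then $\dim\mc S_0\le6n$ and $\dim\mc S\le18nJ$. The space $\mc S$ is determined by $\mc F_J$, the seed and the auxiliary vectors. So it is independent of $w_0,\dots,w_J$.

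For $h<J$ we have $\bar y_h\in\spn\{m_h,m_{h+1}\}\subset\spn\{m_J,w_J,\dots,w_{h+1}\}$. Downward induction in \eqref{eqn:span} gives, for $h\le J$,
\[
  \mc K_h+\mc Z\subset\sum_{i=0}^{J-h}H^i\mc S_0+\spn\{H^iw_j:\ j\le J,\ 0\le i<j-h\}.
\]
In particular,
\begin{equation}\label{eqn:confined}
  U^\top\wh x_n\in\mc S+\spn\{H^iw_j:0\le i<j\le J\}.
\end{equation}

\paragraph{Part (b): the distance to this space}
Let $X_1,\dots,X_\ell$ be an $L^2$-orthonormal basis for the linear span of the random vectors $Q^{1/2}H^iw_j$, $0\le i<j\le J$. Note that $\ell+1\le2J^2$. Let
\[
  X_0=(2R^J)^{-1/2}\,Q^{1/2}\sum_{j=0}^J\big(H^{-1}-p_j(H)\big)w_j .
\]
The normal equations for the $p_j$ show that $X_0,\dots,X_\ell$ are $L^2$-orthonormal. Each $X_l$ has the form $\sum_j\Phi_jz_j$, where the $z_j$ are independent standard Gaussian vectors and each $\Phi_j$ is zero or as in \eqref{eqn:effdim}. Its covariance therefore has trace $1$ and operator norm at most $1/d_J$.

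Let $\Pi$ be the orthogonal projection onto $(Q^{1/2}\mc S)^\perp$, and let $\Gamma$ be the Gram matrix of $\Pi X_0,\dots,\Pi X_\ell$. Since $H^{-1}m_J\in\mc S$, inclusion \eqref{eqn:confined} implies
\[
  \mc L\ge R^J\min_{t\in\R^\ell}\Big\|\Pi\Big(X_0-\sum_{l\ge1}t_lX_l\Big)\Big\|^2\ge R^J\big(1-\norm{\Gamma-I}\big).
\]
Write $\Gamma=\Gamma'-\Gamma''$, where $\Gamma'$ and $\Gamma''$ are the Gram matrices of the $X_l$ and of the $(I-\Pi)X_l$. We have $\E\Gamma'=I$. For a standard Gaussian vector $z$, ${\rm Var}\langle A_1z,A_2z\rangle\le2\norm{A_1}^2\norm{A_2}_F^2$. So each entry of $\Gamma'$ has variance at most $2/d_J$. By the independence of $\mc S$, we also have $\E\tr\Gamma''\le(\ell+1)18nJ/d_J$. Thus
\[
  \E\norm{\Gamma-I}\le2J^2\big(\sqrt{2/d_J}+18nJ/d_J\big)\le\Theta_J,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:dimension}}

\subsubsection{The upper bound}

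We use two lemmas, proved in Appendices~\ref{app:descent} and~\ref{app:newton}. Call a point $x$ \emph{good at time $t$} if it is computed from gradients of index at most $t$ and $\norm{x-x\opt}^2\le\Lambda^3/t$.

\begin{lemma}\label{lem:descent}
If $\Lambda^{10}\le t\le n$ and $M_k\le\Lambda+o(1)k$ for all $k\le t$, one can compute a point that is good at time $t$ with overwhelming probability.
\end{lemma}

\begin{lemma}\label{lem:newton}
Let $x=x\opt+\Delta$ with $\norm\Delta\le1$, and let $B_1\ge1$ and $B_2\ge d$. There are $B_1+B_2$ queries, depending only on $x$ and the seed, from which one can compute $x^+$ with
\[
  \E\norm{x^+-x\opt+H^{-1}\bar\xi}^2\le C\Big(\norm\Delta^{2\gamma}+(d/B_2)^{\frac\gamma{1+\gamma}}\Big)\Big(\norm\Delta^2+\frac1{B_1}\Big).
\]
Here $\bar\xi$ is the mean of $\nabla F(x\opt;W_k)$ over the first $B_1$ of these queries.
\end{lemma}

Put $k_0=d\Lambda^{10/\gamma}$, so that the hypothesis reads $M_k\le\Lambda+\epsilon_nk+k(k/k_0)^\gamma/\Lambda$. If $n\le k_0\Lambda^{1/2}$, then $M_k\le\Lambda+(\epsilon_n+\Lambda^{-1/2})k$, and Theorem~\ref{thm:convex}(a) applies with all $\theta_j=1$. Assume from now on that $n>k_0\Lambda^{1/2}$.

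For $t\ge k_0$ define $t^+=8t(t/k_0)^\gamma$. Every index up to $t$ is visible to every index beyond $t^+/2$. Suppose that $x$ is good at time $t$, and take $B_2=\lceil t^+/(5\Lambda^2)\rceil\ge d\Lambda^8$. Since $t^{1+\gamma}=t^+k_0^\gamma/8$,
\[
  \norm\Delta^{2+2\gamma}\le\frac{8\Lambda^6}{k_0^\gamma t^+}\le\frac C{\Lambda t^+},
  \qquad
  (d/B_2)^{\frac\gamma{1+\gamma}}\norm\Delta^2\le\frac{C\Lambda^4}{t^+}(d/k_0)^{\frac\gamma{1+\gamma}}\le\frac C{\Lambda t^+}.
\]
The bound in Lemma~\ref{lem:newton} is therefore at most
\begin{equation}\label{eqn:newton-error}
  \frac C{\Lambda t^+}+\frac{o(1)}{B_1}.
\end{equation}
The indices in $(t^+/2,t^+]$ suffice for $\lceil\Lambda^2\rceil$ independent copies of $x^+$ with $B_1=B_2$. Each copy has mean squared error at most $C\Lambda^2/t^+$. Median selection (Appendix~\ref{app:descent}) turns them into a point that is good at time $t^+$, except with probability $e^{-\Lambda^2/8}$.

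The map $t\mapsto t^+$ is an increasing bijection from $[k_0,\infty)$ to $[8k_0,\infty)$. Iterate its inverse from $n\Lambda^{-1/4}$ until we reach $[k_0,8k_0)$, which takes at most $\Lambda$ steps. Start there with Lemma~\ref{lem:descent} and move forward as above. With overwhelming probability we obtain a point that is good at the time $t$ for which $t^+=n\Lambda^{-1/4}$.

Now apply Lemma~\ref{lem:newton} once, using all indices beyond $t^+/2$. Take $B_2$ as before, so that $B_1=n-o(n)$. Then \eqref{eqn:newton-error} is $o(1/n)$, and inequality \eqref{eqn:to-risk} with $Z=-H^{-1}\bar\xi$ proves part (a). \qed

\subsubsection{The lower bound}

\paragraph{Outline of proof}
We perturb the Hessian by a random matrix inside a ball so small that the perturbation cannot be learned. We then convert any nearly efficient procedure into an estimator of the perturbation.

Multiplying $F$ by a constant and decreasing $C_0$, we may assume $\mu<1<L$. We may also assume $\epsilon\le1$. Put $s=N_1$ and $\varphi=\min\{1,d/n\}^{\gamma/(1+\gamma)}$. An index of positive height satisfies $k+M_k\le n$, so
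\begin{equation}\label{eqn:s-small}
  s\le n/(1+\epsilon)\qquad\text{and}\qquad s\le n\varphi/\epsilon .
\end{equation}

\paragraph{The hard family}
Let $\sigma=C_0/2$. For a small constant $c_1\in(0,1)$, set
\[
  r=c_1\min\{1,d/n\}^{\frac1{2+2\gamma}},\qquad \tau=c_1r^\gamma .
\]
Then $\tau^2=c_1^{2+2\gamma}\varphi$ and $n\tau^2r^2\le c_1^2d$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For a symmetric matrix $A$, define
\[
  \psi_A(x)=\half\chi(\norm x^2/r^2)\,x^\top Ax,\qquad
  F(x;\xi)=\half\norm x^2+\psi_A(x)-\langle b-\xi,x\rangle,
\]
where $\xi\sim\normal(0,\sigma^2I/d)$. If $\norm A\le\tau$, the product rule shows that $\nabla^2\psi_A$ has norm at most $C\tau$ and Lipschitz constant at most $C\tau/r$. Its $\gamma$-H\"older constant is thus at most $Cc_1$.

For small $c_1$, it follows that $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $\norm{x\opt}\le2\norm b$, and that the problem lies in $\mc P_d$ whenever $\norm b\le C_0/2$. We also take $c_1\le C_0$. On the ball of radius $r$ about $0$, the function $f$ is quadratic with Hessian $H_A=I+A$. Evaluating $\nabla f$ at $H_A^{-1}b$ and using strong convexity, we get
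\begin{equation}\label{eqn:nearly-linear}
  \norm{x\opt-H_A^{-1}b}\le C\tau\norm b\,1\{\norm b>r/2\}.
\end{equation}

There is a universal constant $C_1$ such that at least $7/8$ of the symmetric $d\times d$ sign matrices have norm at most $C_1\sqrt d$ \cite[Corollary 4.4.8]{Ver}. Let $\mc A$ consist of those matrices multiplied by $\tau/(C_1\sqrt d)$. Draw $A$ uniformly from $\mc A$ and, independently,
\[
  b\sim\normal\big(0,\sigma^2I/(d\nu)\big),\qquad \nu=K/r^2,
\]
where $K$ is a large constant chosen last. Below, $C$ and $c_2,c_3,c_4>0$ do not depend on $K$. We have $\nu\le CKn^{1/(1+\gamma)}$, so $\nu=o(n)$ and $\nu\le CKn\varphi$.

\paragraph{Removing the Cram\'er--Rao term}
Suppose a procedure satisfies $n\E[f(\wh x_n)-f(x\opt)]\le e_0+\Xi$ on $\mc P_d$, where $0\le\Xi\le1$. We must bound $\Xi$ from below. Let $r_1=r$ if $d>\Lambda^2$, and let $r_1=C_0$ otherwise. In both cases $dr_1^2/r^2\ge\Lambda^2$ for large $n$. Put $\wh x=\wh x_n1\{\norm{\wh x_n}\le r_1\}$ and $e(A)=\sigma^2\tr(H_A^{-1})/(2d)$.

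On the event $\norm b\le r_1/10$, the problem lies in $\mc P_d$ and $\norm{x\opt}\le r_1/5$. The Hessian bounds then give $f(\wh x)\le f(\wh x_n)$. On the same event,
\[
  f(\wh x)-f(x\opt)\ge(1-o(1))\,\half\norm{\wh x-x\opt}_{H_A}^2,\qquad e_0=e(A)+o(1).
\]
Indeed, if $d>\Lambda^2$, both $\wh x$ and $x\opt$ lie in the ball where $f$ is quadratic, and if $d\le\Lambda^2$, then $\tau=o(1)$.

For large $K$, chi-squared tail bounds give $\E[(1+\norm b^2)1\{\norm b>r_1/10\}]=o(1/n)$. With \eqref{eqn:nearly-linear}, they also give
\[
  n\,\E\norm{x\opt-H_A^{-1}b}^2\le Cn\tau^2r^2e^{-2c_2Kd}\le Ce^{-2c_2K}.
\]
By the triangle inequality in $L^2$,
\[
  \tfrac n2\,\E\norm{\wh x-H_A^{-1}b}_{H_A}^2\le\E e(A)+\Xi+Ce^{-c_2K}+o(1).
\]
Given $A$ and the seed, observing the gradients is equivalent to observing
\[
  y_k=x_k+\nabla\psi_A(x_k)-g_k=b-\xi_k .
\]
The posterior of $b$ is then Gaussian with mean $m=\sum_ky_k/(\nu+n)$ and covariance $\sigma^2I/(d(\nu+n))$. This covariance contributes $n\E e(A)/(\nu+n)=\E e(A)-o(1)$ to the left side above. Therefore $X:=\E\norm{\wh x-H_A^{-1}m}^2$ satisfies
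\begin{equation}\label{eqn:X-upper}
  nX/4\le\Xi+Ce^{-c_2K}+o(1).
\end{equation}

\paragraph{Extracting an estimator of the inverse Hessian}
Let $\mc D$ consist of the seed and the $s$ gradients of positive height. Every query is a function of $\mc D$. Let $\bar g$ be the mean of the other $n-s$ gradients, and let $\mc R$ be the list of their deviations from $\bar g$. Given $(A,\mc D,\mc R)$,
\[
  \bar g\sim\normal\big(u_A(\mc D),vI\big),\qquad v=\frac{\sigma^2}d\Big(\frac1{\nu+s}+\frac1{n-s}\Big),
\]
for some function $u_A$. Moreover, $m+\omega\bar g$ is a function of $(A,\mc D)$, where $\omega=(n-s)/(\nu+n)$.

Write $\wh x=T(\bar g)$, where the bounded map $T$ depends on $(\mc D,\mc R)$. Given $(A,\mc D,\mc R)$, draw independent vectors $z\sim\normal(u_A(\mc D),vI/2)$ and $w\sim\normal(0,vI/2)$. Both $z+w$ and $z-w$ have the conditional law of $\bar g$. Subtracting the two corresponding errors gives
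\[
  \E\norm{T(z+w)-T(z-w)+2\omega H_A^{-1}w}^2\le4X .
\]
Define
\[
  \wh G=-(\omega v)^{-1}\E_w\big[(T(z+w)-T(z-w))w^\top\big].
\]
This matrix is a function of $(\mc D,\mc R,z)$ alone. The $L^2$ projection of $T(z+w)-T(z-w)$ onto the linear functions of $w$ is $-2\omega\wh Gw$. Hence
\begin{equation}\label{eqn:X-lower}
  X\ge\frac{\omega^2v}2\,\E\norm{\wh G-H_A^{-1}}_F^2
  =\frac{\sigma^2}{2d}\Big(\frac1{\nu+s}-\frac1{\nu+n}\Big)\E\norm{\wh G-H_A^{-1}}_F^2 .
\end{equation}

\paragraph{The inverse Hessian cannot be learned}
We use Assouad's method \cite{Tsy}. Let $P_A$ be the law of $(\mc D,\mc R,z)$, which is defined for every symmetric $A$. Replacing $\bar g$ by $z$ halves a Gaussian variance, so it doubles the last term in the chain rule for relative entropy. Revealing $b$ can only increase relative entropy. Thus
\[
  D_{\rm kl}(P_A\|P_{A'})\le\frac d{\sigma^2}\sum_{k=1}^n\E_A\norm{\nabla\psi_{A-A'}(x_k)}^2 .
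\]
For $i\le j$, let $E^{ij}$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $A^{ij}$ be $A$ with the signs in these positions reversed. We have
\[
  \sum_{i\le j}\norm{E^{ij}x}^2=d\norm x^2,\qquad \sum_{i\le j}(x^\top E^{ij}x)^2\le2\norm x^4 .
\]
So $\sum_{i\le j}\norm{\nabla\psi_{E^{ij}}(x)}^2\le Cdr^2$ for all $x$. For each $A\in\mc A$, the average of $D_{\rm kl}(P_A\|P_{A^{ij}})$ over $i\le j$ is therefore at most $Cn\tau^2r^2/d\le Cc_1^2$, where $C$ does not depend on $c_1$. For small $c_1$, Pinsker's inequality bounds the average total variation distance by $1/4$. Also, $A^{ij}\notin\mc A$ for at most $1/7$ of the triples $(A,i,j)$.

Let $\wh A\in\mc A$ minimize $\norm{\wh G-H_{\wh A}^{-1}}_F$. Pair $A$ with $A^{ij}$ whenever both lie in $\mc A$. The average probability that $\wh A_{ij}\ne A_{ij}$ is then at least $\frac12(1-\frac17-\frac14)\ge\frac14$. Thus $\E\norm{\wh A-A}_F^2\ge d\tau^2/(2C_1^2)$. On the other hand,
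\[
  \norm{\wh A-A}_F\le\tfrac94\norm{H_{\wh A}^{-1}-H_A^{-1}}_F\le\tfrac92\norm{\wh G-H_A^{-1}}_F .
\]
Substituting in \eqref{eqn:X-lower} and using \eqref{eqn:s-small} and the bounds on $\nu$, we obtain for large $n$
\[
  nX\ge c_3\,\frac{n\varphi}{\nu+s}\cdot\frac{n-s}{\nu+n}\ge\frac{c_4\epsilon^2}K .
\]
Choose $K$ so large that the term $Ce^{-c_2K}$ in \eqref{eqn:X-upper} is at most $c_4\epsilon^2/(8K)$. Then $\Xi\ge c_4\epsilon^2/(8K)-o(1)$, which proves part (b). \qed

\section{Discussion and conclusions}

Sampling noise dominates asynchrony for much longer delays than those considered in \cite{DCR}, and the limit is given by \eqref{eqn:threshold}. In high dimension the cost beyond this limit is given by \eqref{eqn:formula}. It depends on the execution only through the amount of sequential computation that follows each gradient. One consequence is that a short serial phase at the end of a run can recover the efficiency lost in a long stall.

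These results describe what is achievable, and our procedures are not the averaged iteration analyzed in \cite{DCR}. They use the horizon and the delays, or an upper bound on the delays. To obtain bounds on expected risk that are uniform in the dimension, we also assume global strong convexity and a fourth moment at the optimum. Two quantitative questions remain open: the exact constant when $d$ is comparable to $n$, and the true logarithmic factor, if any, in Theorem~\ref{thm:dimension}(a).

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\paragraph{Median selection}
Suppose each of $K$ independent points is within distance $r$ of a target with probability at least $3/4$. For each point, find the smallest ball centered there that contains more than half of the points. Select the point whose ball is smallest \cite{NY,HS}. By Hoeffding's inequality, more than half of the points are within $r$ of the target, except with probability $e^{-K/8}$. In that case the selected ball has radius at most $2r$ and contains one of those points, so its center is within $3r$ of the target. We always take $K=\lceil\Lambda^2\rceil$.

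\paragraph{Ladders}
A \emph{ladder of ratio $a>1$ up to time $t$} consists of index sets $S_i$, called rungs, one for each integer $i$ with $\Lambda^3\le a^i\le t/a^2$. We require $|S_i|\ge\eta a^i$ for a constant $\eta>0$. We also require each rung to lie in $[1,t]$ and to be visible to the next rung and to all $k>t$.

Suppose $M_k\le\Lambda+ck$ for $k\le t$, and choose $\eta$ with $(1+2\eta)(1+c)<a$. For large $n$, the integers in the intervals $(a^i,(1+2\eta)a^i]$ form a ladder. If instead $M_k\le m$ with $m\Lambda=o(t)$, we obtain a ladder by shifting the $i$th of these sets by $im$.

\paragraph{Gradient descent on a ladder}
Start from $x=0$. On rung $i$, query the current point, split the gradients into $K$ equal groups, and apply median selection to the group means to get $\wh g$. Then update $x\leftarrow x-\wh g/L$. Let $\Delta_i$ be the error before rung $i$, and let $\beta=1-\mu/(2L)$. With overwhelming probability, for all $i$,
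\begin{equation}\label{eqn:descent}
  \norm{\Delta_{i+1}}\le\Big(1-\frac\mu L\Big)\norm{\Delta_i}+C\Lambda a^{-i/2}(1+\norm{\Delta_i})
  \le\beta\norm{\Delta_i}+C\Lambda a^{-i/2}.
\end{equation}
The second inequality holds for large $n$ because $\Lambda a^{-i/2}\le\Lambda^{-1/2}$.

Under the hypotheses of Lemma~\ref{lem:descent}, there is a ladder of ratio $a=1/\beta$ up to time $t$. Iterating \eqref{eqn:descent} bounds the final error by $C\Lambda^3/t+C\Lambda/\sqrt t$. The square of this is at most $\Lambda^3/t$ for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Assumption~\ref{ass:delay}(i) provides a ladder of ratio $a$ up to time $\delta n$. Run the gradient method above on its first $\lceil\sqrt\Lambda\rceil$ rungs. By \eqref{eqn:descent}, with overwhelming probability the resulting point $x'$ satisfies
\[
  \norm{x'-x\opt}\le C\sqrt\Lambda\,\max\{\beta,a^{-1/2}\}^{\sqrt\Lambda}\le1/\Lambda .
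\]
We condition on any such $x'$.

\paragraph{The polynomials}
For $\deg p<J$, the quantity
\[
  \mc E(p)-e_0=-\tr(p(H)\Sigma)+\half\tr(Hp(H)^2\Sigma)
\]
is a linear function of the moments $t_i=\tr(H^i\Sigma)$, $0\le i<2J$. We estimate these on the next $2J$ rungs. On the first, draw gradients $g^{(1)},\dots,g^{(B)}$ at $x'$. On the others, compute $v_{i+1}^{(l)}=\wh H[v_i^{(l)}]$ with base point $x'$, starting from $v_0^{(l)}=g^{(l)}$. Put $\wh t_i=B^{-1}\sum_l\langle g^{(l)},v_i^{(l)}\rangle$.

Each $g^{(l)}$ is within $C/\Lambda$ in $L^2$ of the gradient at $x\opt$ on the same sample. Together with \eqref{eqn:product} and the fourth moment bound, this gives $\E|\wh t_i-t_i|\le C_JB^{-\gamma/4}$ for large $n$.

Any $p$ of degree less than $j$ satisfies $1-\lambda p(\lambda)=\prod_{l=1}^j(1-\alpha_l\lambda)$ for some complex $\alpha_l$. Projecting $\alpha_l$ onto the interval $[1/L,1/\mu]$ does not increase $|1-\alpha_l\lambda|=\lambda|\lambda^{-1}-\alpha_l|$ for any $\lambda\in[\mu,L]$. So $e_j$ is attained in the compact set of polynomials with all $\alpha_l\in[1/L,1/\mu]$. Let $\wh p_j$ minimize the estimate of $\mc E(p)-e_0$ over this set. Then $\mc E(\wh p_j)\le e_j+C_J\sum_i|\wh t_i-t_i|$, as required.

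\paragraph{The point $x_0$}
Since $a\rho^2<1$, we can fix $\ell$ with $3\rho^\ell<a^{-\ell/2}$. Divide the remaining rungs into cycles of length $\ell$. In each cycle take $\ell$ gradient steps, using the mean gradient of one rung per step and the reciprocals of the roots of $\pi_\ell$ as stepsizes. Then project onto the ball of radius $1/\Lambda$ about $x'$, which contains $x\opt$. Let $x_0$ be the result of the last complete cycle.

Each cycle starts within $2/\Lambda$ of $x\opt$. Without noise, its steps would multiply the error by $\pi_\ell(H)+o(1)$, a matrix of norm at most $3\rho^\ell$. Each noiseless step is $\kappa$-Lipschitz. So in a cycle that starts at rung $i$, the noise changes the result by at most $Ca^{-i/2}$ in $L^2$. The projection does not increase the error, and hence
\[
  \norm{\Delta_{i+\ell}}_{L^2}\le3\rho^\ell\norm{\Delta_i}_{L^2}+Ca^{-i/2}.
\]
The first cycle starts at a rung of index $o(\Lambda)$. The last ends at a rung $I$ with $a^I\ge\delta n/C$, so $I$ has order $\Lambda$. Because $3\rho^\ell<a^{-\ell/2}$, iterating the recursion gives $\norm{x_0-x\opt}_{L^2}\le Ca^{-I/2}\le C(\delta n)^{-1/2}$ for large $n$. \qed

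\subsection{Proof of Lemma~\ref{lem:newton}}\label{app:newton}

Let $\bar g$ be the mean of $B_1$ gradients at $x$. By Assumption~\ref{ass:problem},
\begin{equation}\label{eqn:gbar}
  \E\norm{\bar g-H\Delta-\bar\xi}^2\le C\norm\Delta^{2\gamma}\big(\norm\Delta^2+1/B_1\big),\qquad
  \E\norm{\bar g}^2\le C\big(\norm\Delta^2+1/B_1\big).
\end{equation}
Put $r=(d/B_2)^{1/(2+2\gamma)}\le1$. For $0\le i<B_2$, draw $z_i$ uniformly from the unit sphere, obtain a gradient $g_i'$ at $x+rz_i$, and set $\wh H_i=(d/r)g_i'z_i^\top$.

By the divergence theorem, $\bar H=\E\wh H_i$ is the average of $\nabla^2f$ over the ball of radius $r$ about $x$. Hence $\bar H\succeq\mu I$ and $\norm{\bar H^{-1}-H^{-1}}\le C(r+\norm\Delta)^\gamma$. Since $\E[\norm{g_i'}^2\mid z_i]\le C$, we have $\E\norm{\wh H_iu}^2\le\sigma_1^2\norm u^2$ for all $u$, where $\sigma_1^2=Cd/r^2\ge\mu^2$.

We approximate $u\opt=\bar H^{-1}\bar g$ by the iteration
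\[
  u_0=0,\qquad u_{i+1}=u_i-\alpha_i(\wh H_iu_i-\bar g),\qquad \alpha_i=\frac2{\mu(i+i_0)},\quad i_0=\frac{4\sigma_1^2}{\mu^2}.
\]
Let $a_i=\E[\norm{u_i-u\opt}^2\mid\bar g]$. Writing $\wh H_iu_i-\bar g=\wh H_i(u_i-u\opt)+(\wh H_i-\bar H)u\opt$, we find
\[
  a_{i+1}\le(1-2\mu\alpha_i)a_i+2\sigma_1^2\alpha_i^2\big(a_i+\norm{u\opt}^2\big)
  \le\Big(1-\frac2{i+i_0}\Big)a_i+\frac{2i_0\norm{u\opt}^2}{(i+i_0)^2}.
\]
By induction, $a_i\le2i_0\norm{u\opt}^2/(i+i_0)$. Thus $a_{B_2}\le Cd\norm{\bar g}^2/(r^2B_2)=Cr^{2\gamma}\norm{\bar g}^2$, and so
\[
  \E\norm{u_{B_2}-H^{-1}\bar g}^2\le C\big(r^{2\gamma}+\norm\Delta^{2\gamma}\big)\E\norm{\bar g}^2 .
\]
Set $x^+=x-u_{B_2}$. The last display and \eqref{eqn:gbar} prove the lemma. \qed

\end{document}
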